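# Causal Local Stabilization of Multi-Input Nonlinear Systems with Singular Control Gains under a Hermes-Type Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers smooth control-affine systems in which each input is multiplied by its own time-varying, singular gain. The gains are Lipschitz and persistently exciting. They may vanish for long periods, need never be nonzero together, and are not known in advance. The Lie algebra rank condition, combined with a weakened multi-input form of Hermes' condition on even brackets, is shown to yield a causal sampled-state controller that locally stabilizes the equilibrium, with convergence faster than every exponential. The linearization may have unstable uncontrollable modes. One controller serves all such gains, and only the guaranteed neighborhood and the constants depend on them. For homogeneous systems, a version tuned to the bounds on the gains is global. Examples show that the bracket condition cannot be omitted in any even degree, that small-time local controllability is not enough, and that causal finite-time convergence is impossible in general. Applications are given to a class of chained systems with unstable drift and to local attitude stabilization of a spacecraft with a single reorienting actuator.

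## I. Introduction

Actuators are often available only part of the time. A gimballed thruster serves one spacecraft axis and then another, and actuators that share a power supply or a communication channel take turns. Each input is then multiplied by a gain that vanishes on whole intervals, and the controller may not know when it will return.

Many of these systems cannot be controlled through their linearization. Underactuated spacecraft and nonholonomic chains reach some directions only through Lie brackets of different inputs. Such brackets are normally generated by alternating the inputs rapidly, before the drift has time to act. A slow, externally imposed schedule rules this out.

This article studies stabilization of the origin for
$$
\dot x=f_0(x)+\sum_{i=1}^m g_i(t)\,u_i\,f_i(x),\qquad x\in\mathbb R^n,\quad f_0(0)=0, \tag{1}
$$
where the vector fields are $C^\infty$ near the origin. The gains are Lipschitz and satisfy the persistence of excitation (PE) condition. That is, for some $M,T,\mu>0$ and all $i,s,t$,
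$$
|g_i(t)-g_i(s)|\le M|t-s|,\qquad \int_t^{t+T}g_i(\tau)^2\,d\tau\ge\mu . \tag{2}
$$
No smallness is required of $T$, and no relation among the gains is assumed.

The closest earlier work concerns linear dynamics. Srikant and Akella (2009) solved the single-input problem with a persistence filter. Sukumar and Akella (2014) stabilized every controllable multi-input linear system at any prescribed rate, for sufficiently smooth diagonal PE gains and without knowledge of their future. They pointed to chained systems with unstable drift as an untreated class, and offered a spacecraft example as evidence that a nonlinear extension should exist. Constant linear feedback that does not measure the gain was studied by Chaillet et al. (2008) and by Chitour and Sigalotti (2010). More recently, Picchiotti, Alves Lima and Girard (2026) characterized arbitrarily fast stabilization of discrete-time linear systems under external switching.

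The classical nonlinear theory assumes that all inputs are available. The main sufficient conditions for small-time local controllability are due to Brunovský (1976), Hermes (1982) and Sussmann (1983, 1987). Coron (1995) turned such conditions into time-varying stabilizing feedback. Persistently exciting schedules also appear in nonlinear networked control (Tabbara, Nešić and Teel, 2007), where an existing feedback is shown to survive sufficiently fast scheduling.

The main result here, Theorem II.1, is a nonlinear counterpart of the theorem of Sukumar and Akella. Under the bracket conditions (H1) and (H2) of Section II-A, one causal controller locally stabilizes (1) for all gains satisfying (2), faster than every exponential. These conditions cover controllable linearizations, bracket-generating driftless systems, Hermes' class, and odd systems satisfying the rank condition.

The difficulty has no linear analogue. A bracket such as $[f_i,[f_0,f_i]]$ is excited whenever input $i$ is used. It acts with a fixed sign, and in a direction that depends on when the input happens to be available. A maneuver therefore cannot in general be repeated or undone in a later window. The key step, Lemma II.2, shows that a *fixed* number of windows nevertheless gives *arbitrary* accuracy in a nilpotent model of (1). This is what overcomes an unstable drift.

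Several ingredients are classical. Nilpotent approximation, sign symmetries and the neutralization of bad brackets come from Sussmann's work. The use of a regular closed loop is in the spirit of Coron's return method (Coron, 1992). The large-amplitude limits resemble the saturation method of Jurdjevic and Kupka (1985), and the gauge in Section II-E is of the type used by Nagel, Stein and Wainger (1985).

Section II contains the construction and the main theorem. Section III shows in what respects the theorem is sharp. Section IV treats chained systems and the underactuated spacecraft, and Section V concludes. Throughout, a controller started at $t_0$ is *causal* if $u(t)$ is determined by the state and the gains on $[t_0,t]$.

## II. Causal Plans for Stabilization of Multi-Input Nonlinear Systems

### A. The Bracket Condition

An iterated Lie bracket of $f_0,\dots,f_m$ has *degree* $\alpha\in\mathbb N^m$ if $f_i$ occurs in it $\alpha_i$ times for $i=1,\dots,m$. Occurrences of $f_0$ are not counted. Write $|\alpha|=\sum_i\alpha_i$, and let $\mathbf e_i$ be the $i$th unit vector. For $\alpha\neq0$, let $L_\alpha$ be the span of the brackets of degree $\alpha$, and let $L_\alpha(0)$ be the space of their values at the origin.

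A degree is *even* if all its entries are even. A bracket is *bad* if its degree is even and it contains a sub-bracket of degree $2\mathbf e_i$ for some $i$. The bracket itself counts as a sub-bracket. The hypotheses are as follows.

**(H1)** The spaces $L_\alpha(0)$ span $\mathbb R^n$.

**(H2)** There are weights $w_1,\dots,w_m>0$ such that the value at $0$ of each bad bracket of degree $\alpha$ lies in $\sum_{w\cdot\beta<w\cdot\alpha}L_\beta(0)$.

For $m=1$ this is Hermes' condition. Given (H1), condition (H2) also holds in each of the following cases.

1. *The linearization is controllable.* Take all $w_i=1$.
2. *All $L_{2\mathbf e_i}$ are zero*, as happens when $f_0=0$. Every bad bracket then vanishes.
3. *There is a family of invertible linear maps, with no common nonzero fixed vector, each of which preserves $f_0$ and sends every $f_i$ to $\pm f_i$.* Brackets of even degree are then invariant and vanish at $0$. The map $x\mapsto-x$ gives odd systems.

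### B. Nilpotent Transformation

Normalize $\min_iw_i=1$. Fix an integer $r$ such that the $L_\beta(0)$ with $w\cdot\beta\le r$ span $\mathbb R^n$. Adjoin constant amplitude parameters $\varepsilon\in\mathbb R^m$ to the state.

The $r$-jets at $(x,\varepsilon)=(0,0)$ of local diffeomorphisms fixing that point form a Lie group under composition. Its Lie algebra consists of the $r$-jets of vector fields vanishing there, with the negative of the usual bracket. Its exponential map is the time-one flow.

Let $\mathfrak n_\beta$ be the space of $r$-jets of the fields $\varepsilon^\beta Y(x)$ with $Y\in L_\beta$. Let $b_i$ be the jet of $\varepsilon_if_i$. The Lie derivative $D=[f_0,\cdot\,]$ acts on jets because $f_0(0)=0$. These objects have two properties:

- $\mathfrak n=\bigoplus_{1\le|\beta|\le r}\mathfrak n_\beta$ is a finite-dimensional Lie algebra with $[\mathfrak n_\alpha,\mathfrak n_\beta]\subset\mathfrak n_{\alpha+\beta}$.
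- $D$ is a derivation preserving each $\mathfrak n_\beta$, each $b_i$ lies in $\mathfrak n_{\mathbf e_i}$, and the elements $D^lb_i$ generate $\mathfrak n$.

Any structure with these properties will be called a *model*. The definitions below, and Sections II-C and II-D, apply to an arbitrary model.

Let $N$ be $\mathfrak n$ with the Baker–Campbell–Hausdorff (BCH) product. This product is polynomial, its identity is $0$, and subalgebras are subgroups. Let $\mathfrak i=\bigoplus\mathfrak i_\beta$ be the ideal generated by the spaces $\mathfrak n_{2\mathbf e_i}$. Define the subgroups
$$
N_i=\bigoplus_{l\ge1}\mathfrak n_{l\mathbf e_i},\qquad H=\bigoplus_{\beta\ \mathrm{even}}\mathfrak i_\beta .
$$
Thus $H$ is spanned by jets of bad brackets. It contains all the even components of $N_i$.

For $\tau\in(\mathbb R\setminus\{0\})^m$, let $\Delta_\tau$ multiply $\mathfrak n_\beta$ by $\tau^\beta$. Both $\Delta_\tau$ and $e^{tD}$ are automorphisms of $N$ preserving $H$. A *dilation* is a map $\Delta_{(c,\dots,c)}$ with $c>0$. Fix norms on the $\mathfrak n_\beta$ and put
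$$
|q|=\max_\beta|q_\beta|,\qquad \|q\|=\max_\beta|q_\beta|^{1/|\beta|}.
$$
A dilation multiplies $\|q\|$ by $c$. Also $\|q^{-1}\|=\|q\|$, and homogeneity gives $\|qq'\|\le C(\|q\|+\|q'\|)$.

A *move* is specified by a channel $i$, a starting time $s$ and a profile $v\in L^\infty[0,h]$. Its value $E_i^s(v)\in N_i$ is the solution at time $s+h$ of the right-invariant equation
$$
\dot\gamma=v(t-s)\,(e^{tD}b_i)\,\gamma,\qquad \gamma(s)=0. \tag{3}
$$
One has $E_i^s=e^{sD}E_i^0$. The component of $E_i^s(v)$ in degree $l\mathbf e_i$ is an $l$-fold iterated integral, homogeneous of degree $l$ in $v$.

To relate (3) to (1), let $\phi_t$ be the flow of $f_0$. The variable $\phi_{-t}(x(t))$ is constant while all inputs vanish. Suppose that only input $i$ is used on $[s,s+h]$, with $g_iu_i=\varepsilon_iv(t-s)$. This variable then follows the field $\varepsilon_iv\,\phi_t^*f_i$, whose jet is $v\,e^{tD}b_i$. Its transition map therefore has the same $r$-jet as the time-one flow of $E_i^s(v)$.

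### C. Steering with a Single Input

**Lemma II.1.** *Given $h,S>0$, there is $C$ with the following property. For each $q\in N_i$ and $s\in[0,S]$, some profile with $\|v\|_\infty\le C\|q\|$ satisfies $E_i^s(v)\,q\in H$.*

*Proof.* By applying $e^{-sD}$ it suffices to treat $s=0$. Let $V=\mathfrak n_{\mathbf e_i}$ and $d=\dim N_i$, and assume $d\ge1$. Divide $[0,h]$ into $d(d+1)$ equal intervals.

On each interval, the map $v\mapsto\int v(t)e^{tD}b_i\,dt$ is onto $V$ by the Kalman criterion. Choose a linear right inverse. Solving (3) over the $l$th interval then gives a polynomial map $\gamma_l:V\to N_i$ such that $\gamma_l(0)=0$ and the $V$-component of $\gamma_l(a)$ is $a$. A subgroup of a nilpotent group that maps onto the abelianization is the whole group. Hence each set $\gamma_l(V)$ generates $N_i$.

Let $X_l$ be the real Zariski closure of $\gamma_l(V)\cdots\gamma_1(V)$, with $X_0=\{0\}$. These sets are irreducible, and
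$$
\gamma_{l+1}(a)X_l\subset X_{l+1}\qquad\text{for all }a\in V .
$$
If $\dim X_l=\dim X_{l+1}$, all these inclusions are equalities, including the one for $a=0$. Then $X_l$ is invariant under a generating set, so $X_l=N_i$. Consequently $X_d=N_i$.

A semialgebraic set has the same dimension as its Zariski closure (Bochnak, Coste and Roy, 1998, §2.8). By Sard's theorem, the product of $\gamma_1,\dots,\gamma_d$ therefore has a regular point. Its critical points form a proper algebraic subset of $V^d$. The same holds for each of the $d+1$ consecutive blocks of $d$ intervals.

The full product $\Gamma:V^{d(d+1)}\to N_i$ is regular wherever one of its blocks is regular. Its critical set $\Sigma$ thus has codimension at least $d+1$. For each $\xi$ in the sphere $\mathbb S^d$, the linear maps $F:\mathbb R^{d+1}\to V^{d(d+1)}$ with $F\xi\in\Sigma$ form a set of codimension at least $d+1$. Since $\dim\mathbb S^d=d$, some $F$ satisfies $F(\mathbb S^d)\cap\Sigma=\emptyset$.

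The odd-degree part of $\Gamma(F\xi)$ is a continuous odd function of $\xi$, with values in a space of dimension at most $d$. It has a zero by the Borsuk–Ulam theorem. So $\Gamma$ takes a value $k\in H$ at a regular point, and uniformly bounded profiles reach a neighborhood of $k$ in $N_i$. In particular they reach $kq^{-1}$ for all small $q$. Dilation gives the assertion for every $q$. ∎

### D. Construction of Causal Plans

Fix $h,S>0$. A *plan of length $K$* is a rule prescribing $K$ successive moves. Their starting times $s_1,\dots,s_K\in[0,S]$ are arbitrary and are revealed one at a time. The channel of move $l$ may depend on $s_1,\dots,s_{l-1}$, and its profile may depend on $s_1,\dots,s_l$.

An *outcome* $\gamma$ is the product of the values of the moves, with later moves on the left. The *cost* is the supremum of $\|v\|_\infty$ over all moves and all starting times. Three facts follow directly:

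- Every outcome satisfies $\|\gamma\|\le C\cdot\text{cost}$, where $C$ depends on the model and on $K,h,S$.
- Multiplying all profiles of channel $i$ by $\tau_i$ replaces each outcome $\gamma$ by $\Delta_\tau\gamma$.
- A plan may be followed by a second plan chosen in the light of its outcome.

A dilation-invariant set $Q\subset N$ is *reducible* if there are $K,\kappa\ge1$ with the following property. For all $h,S>0$ and all $R\ge R_0(h,S)$, each $q\in Q$ has a plan of length $K$ and cost at most $R^\kappa\|q\|$, all of whose outcomes satisfy
$$
\gamma q=pk,\qquad k\in H,\qquad \|p\|\le\|q\|/R. \tag{4}
$$
It is essential that $K$ and $\kappa$ do not depend on $h$, $S$ or $R$. By dilation, it suffices to check the case $\|q\|=1$. The subgroup $H$ is trivially reducible, and each $N_i$ is reducible by Lemma II.1.

**Lemma II.2.** *In every model, $N$ is reducible.*

*Proof.* The proof is by induction on $\dim N$, the case of dimension zero being trivial. Constants $C$ may depend on the model, on $h,S$ and on plan lengths. They never depend on $q$, on the starting times, or on the large parameters $R$ and $\rho$. All lengths and exponents chosen below are independent of $h,S,R,\rho$.

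Choose $\alpha$ with $|\alpha|$ maximal such that $Z=\mathfrak n_\alpha\ne0$. Then $Z$ is central and $D$-invariant, so $N/Z$ is a model. Its subgroup of bad brackets is the image of $H$. By induction $N/Z$ is reducible, say with exponent $\kappa_0$.

Given $\nu\ge1$, use this reducibility $\lceil\kappa_0\nu\rceil$ times with parameter $R^{1/\kappa_0}$, each time on the remainder left by the previous use. Lifting the result to $N$ gives the following. For large $R$, every $q\in N$ has a plan of cost at most $R\|q\|$, with length depending only on $\nu$ and the model, such that
$$
\gamma q=pzk,\quad z\in Z,\quad k\in H,\qquad
\|p\|\le R^{-\nu}\|q\|,\quad \|z\|\le CR\|q\|. \tag{5}
$$
For the last bound, lift $p$ and $k$ with zero $\alpha$-component. Then $z$ is the $\alpha$-component of $z+k=zk=p^{-1}\gamma q$. It remains to remove $z$.

Let $\alpha^0$ be $\alpha$ divided by the greatest common divisor of its entries, so that $\alpha^0$ is not even. Call a degree $\beta$ *transversal* if
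$$
\beta\not\equiv0\quad\text{and}\quad\beta\not\equiv\alpha^0\pmod 2 .
$$
Such a $\beta$ is linearly independent of $\alpha^0$ modulo $2$. It is therefore linearly independent of $\alpha$ over $\mathbb R$.

*Step 1: $\mathfrak n_\beta$ is reducible for transversal $\beta$.* Choose $\theta\in\mathbb R^m$ with
$$
\theta\cdot\beta=0,\qquad \theta\cdot\alpha=-3|\alpha|.
$$
Let $q\in\mathfrak n_\beta$ with $\|q\|=1$. Take the plan (5) with $\nu=|\theta|_\infty+2$, and multiply the profiles of channel $i$ by $\tau_i=R^{\theta_i}$. The cost is now at most $R^{1+|\theta|_\infty}$. Since $\Delta_\tau q=q$, the new outcomes satisfy
$$
(\Delta_\tau\gamma)\,q=(\Delta_\tau p)(\Delta_\tau z)(\Delta_\tau k),\qquad
\|\Delta_\tau p\|\le R^{-2},\quad\|\Delta_\tau z\|\le CR^{-2}.
$$
This gives (4) for large $R$.

*Step 2: a product rule.* Let $Q_1,\dots,Q_J$ be reducible, with $HQ_l\subset Q_l$ for $l\ge2$. Let $Q$ be dilation-invariant, and suppose each $q\in Q$ can be written as
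$$
q=q_1\cdots q_J,\qquad q_l\in Q_l,\quad\|q_l\|\le C\|q\|.
$$
The claim is that $Q$ is reducible.

Let $\kappa$ be a common exponent for the $Q_l$, and put $\sigma=4\kappa+2$. Take $q'\in Q_l$ with $\|q'\|\le\rho$. First apply (4) with parameter $\rho^4$. This costs at most $\rho^{4\kappa+1}$ and leaves a remainder of size at most $\rho^{-3}$. Then apply (5) to that remainder with parameter $\rho$, which costs at most $\rho^{-2}$. For large $\rho$, the combined plan satisfies
$$
\gamma q'=pzk,\qquad \|p\|\le\rho^{-\nu},\quad \|z\|\le\rho^{-1},\quad
\max\{\text{cost},\|\gamma\|,\|k\|\}\le\rho^\sigma, \tag{6}
$$
with $z\in Z$ and $k\in H$. The exponent $\sigma$ does not depend on $\nu$.

Now let $\|q\|=1$, and set $\rho_1=R^2$ and $\rho_{l+1}=\rho_l^{\sigma+1}$. Starting from $q_1'=q_1$, apply (6) successively with $\rho=\rho_l$:
$$
\gamma_lq_l'=p_lz_lk_l,\qquad q'_{l+1}=k_lq_{l+1}.
$$
This is legitimate because $q'_{l+1}\in Q_{l+1}$ and $\|q'_{l+1}\|\le\rho_{l+1}$ for large $R$. Put $\Gamma_l=\gamma_J\cdots\gamma_{l+1}$. Since the $z_l$ are central,
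$$
\gamma_J\cdots\gamma_1\,q=(\Gamma_1p_1\Gamma_1^{-1})\cdots(\Gamma_Jp_J\Gamma_J^{-1})\;z_1\cdots z_J\;k_J. \tag{7}
$$

Conjugation by $\Gamma_l$ is the linear map $\exp(\operatorname{ad}\Gamma_l)$, and $\|\Gamma_l\|\le\rho_{J+1}$. Hence
$$
|\Gamma_lp_l\Gamma_l^{-1}|\le C\rho_{J+1}^{\,r}\,\rho_1^{-\nu}.
$$
With $\nu=r(\sigma+1)^J+r+1$, the right side is at most $R^{-2r}$ for large $R$. Every factor in (7) other than $k_J$ then has $\|\cdot\|\le R^{-2}$, and (4) follows. The cost is at most $\rho_J^\sigma$, a fixed power of $R$. This proves the claim.

*Step 3: for transversal $\beta$, the space $\mathfrak n_\beta$ lies in a reducible set $Q^\beta$ with $HQ^\beta\subset Q^\beta$.* List the degrees of the model that are congruent to $\beta$ modulo $2$ as $\beta^1,\dots,\beta^J$, with $|\beta^l|$ nondecreasing. All of them are transversal. Put
$$
G_l=H\oplus\mathfrak i_{\beta^l}\oplus\dots\oplus\mathfrak i_{\beta^J},\qquad G_{J+1}=H.
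$$
A bracket of two of the spaces $\mathfrak i_{\beta^l}$ lies in $H$. A bracket with $H$ preserves parity and increases the total degree. Hence $[G_l,G_l]\subset G_{l+1}$.

Each $G_l$ is therefore a subgroup containing $H$. Each $q\in G_l$ factors as $q_{\beta^l}\cdot(q_{\beta^l}^{-1}q)$, with the second factor in $G_{l+1}$. Steps 1 and 2 and downward induction on $l$ show that $G_1$ is reducible.

Let $Q^\beta$ be the linear subspace $\mathfrak n_\beta+G_1$. Since $\mathfrak i$ is an ideal, $[\mathfrak n_\beta,G_1]\subset G_1$. The BCH formula then gives $HQ^\beta\subset Q^\beta$, and also $q_\beta^{-1}q\in G_1$ for $q\in Q^\beta$. One more use of Steps 1 and 2 shows that $Q^\beta$ is reducible.

*Step 4: conclusion.* Let $\mathfrak j$ be the subalgebra generated by the $\mathfrak n_\beta$ with $\beta$ transversal. The sum of a transversal and a non-transversal degree is transversal. So $\mathfrak j$ is stable under brackets with every component of $\mathfrak n$, and it is an ideal.

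At most one unit vector is non-transversal. Choose $i$ so that $\mathbf e_l$ is transversal for all $l\ne i$. Then $\mathfrak j$ contains every $\mathfrak n_\beta$ whose degree is not a multiple of $\mathbf e_i$. Given $q\in N$, let $q_1$ be its projection on $N_i$. It follows that
$$
q=q_1q',\qquad q_1\in N_i,\quad q'\in\mathfrak j,\quad\|q_1\|+\|q'\|\le C\|q\|.
$$

By Chow's theorem, there is a fixed finite sequence of transversal spaces $\mathfrak n_\beta$ such that products of bounded elements of these spaces cover a neighborhood of the identity in the group $\mathfrak j$. By dilation, every $q'\in\mathfrak j$ is such a product, with factors of size at most $C\|q'\|$. These factors belong to the sets $Q^\beta$. Step 2, with $Q_1=N_i$, now shows that $N$ is reducible. ∎

### E. Feedback Law Design

Return to the model of system (1). Choose linear maps $q_\beta\mapsto\hat q_\beta\in L_\beta$ such that $\varepsilon^\beta\hat q_\beta$ has jet $q_\beta$. Let $\Pi(q)$ be the point reached from $0$ in unit time along $\hat q=\sum_\beta\hat q_\beta$. Let $\Lambda_\delta$ multiply $\mathfrak n_\beta$ by $\delta^{w\cdot\beta}$.

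The differential of $\Pi$ at $0$ is $q\mapsto\hat q(0)$. It is already onto when restricted to the components with $w\cdot\beta\le r$. By the implicit function theorem, for small $q$ and $x$ there is $q'$, having only such components, with
$$
\Pi(q+q')=x,\qquad|q'|\le C|x-\Pi(q)|. \tag{8}
$$
For $x$ near the origin, define the gauge
$$
\varrho(x)=\min\{\delta\ge0:\ x=\Pi(\Lambda_\delta q)\text{ for some }|q|\le1\}.
$$
The definition and (8) with $q=0$ give
$$
C^{-1}|x|\le\varrho(x)\le C|x|^{1/r}. \tag{9}
$$

To *execute a plan at amplitude $\delta$* means to carry out its moves in order on non-overlapping intervals. During a move of channel $i$ one sets $g_iu_i=\delta^{w_i}v(t-s)$. All inputs are zero otherwise.

**Lemma II.3.** *Assume (H1) and (H2). There is an integer $K$, and for each integer $j\ge1$ there are $c_j,\delta_j>0$, with the following property. If $\delta=\varrho(x(0))\in(0,\delta_j]$, there is a plan of length $K$ and cost at most $c_j$, with $h=j^{-2}$ and $S=j$, such that every execution at amplitude $\delta$ within an interval $[0,t_1]$, $t_1\le j$, gives*
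$$
\max_{0\le t\le t_1}|x(t)|\le c_j\delta,\qquad\varrho(x(t_1))\le2^{-j}\delta .
$$

*Proof.* Let $K$ be the length given by Lemma II.2. Fix $j$ and put $\eta=2^{-jr\max_iw_i}$. Write $x(0)=\Pi(\Lambda_\delta q)$ with $|q|\le1$. Take the plan for $q$, with $R$ so large that for every outcome and every $t_1\le j$,
$$
e^{-t_1D}(\gamma q)=pk,\qquad k\in H,\quad|p|\le\eta/2 .
$$
This $R$ depends only on $j$. Hence the cost and $k$ are bounded in terms of $j$. The bound on $|x(t)|$ follows from (9) and Gronwall's inequality.

Consider the following composition of maps, with $\varepsilon$ free. First apply $\phi_{-t_1}$, then the time-one flow of $\sum\varepsilon^\beta\hat q_\beta$, and then the flow of (1) on $[0,t_1]$ with the profiles multiplied by $\varepsilon_i$. By Section II-B, its $r$-jet is that of the time-one flow of $e^{-t_1D}(\gamma q)$. Evaluate at $x=0$ and $\varepsilon_i=\delta^{w_i}\le\delta$. Since $\phi_{-t_1}(0)=0$,
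$$
x(t_1)=\Pi(\Lambda_\delta(pk))+O(\delta^{r+1}). \tag{10}
$$
The Taylor remainders here and below are uniform for fixed $j$, because the profiles, times and group elements range over bounded sets.

By (H2), there are linear maps $P_{\alpha\beta}:\mathfrak i_\alpha\to\mathfrak n_\beta$, for even $\alpha$ and $w\cdot\beta<w\cdot\alpha$, such that
$$
\hat k_\alpha(0)=\sum_\beta\widehat{P_{\alpha\beta}k_\alpha}(0).
$$
Only degrees with $w\cdot\beta\le r$ are needed here, since these already span $\mathbb R^n$. Put
$$
k_\delta=k-\sum_{\alpha,\beta}\delta^{w\cdot(\alpha-\beta)}P_{\alpha\beta}k_\alpha,\qquad p_\delta=p\,k\,k_\delta^{-1}.
$$
The vector field associated with $\Lambda_\delta k_\delta$ vanishes at $0$, so its flow fixes $0$. Also $k_\delta\to k$ and $p_\delta\to p$ uniformly as $\delta\to0$.

Since $pk=p_\delta k_\delta$, and products in $N$ agree with composition of flows up to order $r$, (10) becomes
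$$
x(t_1)=\Pi(\Lambda_\delta p_\delta)+O(\delta^{r+1}).
$$
By (8), $x(t_1)=\Pi(\Lambda_\delta(p_\delta+p'))$ with $|p'|=O(\delta)$. For small $\delta$ one has $|p_\delta+p'|\le\eta$. Therefore $|\Lambda_{2^j}(p_\delta+p')|\le1$, which proves $\varrho(x(t_1))\le2^{-j}\delta$. ∎

Decrease the $\delta_j$ so that they are less than $1$, decrease strictly to $0$, and satisfy $(j+1)c_j\delta_j^{1/2}\le1$. The controller repeats the following cycle, with plan times measured from the start of the cycle.

1. Sample the state and compute $\delta=\varrho(x)$. Find the index $j$ with $\delta_{j+1}<\delta\le\delta_j$, and take the plan of Lemma II.3.
2. For each move in turn, with channel $i$, wait until the first time $s$ at which $|g_i(s)|\ge2/j$. Then apply
$$
u_i(t)=\frac{\delta^{w_i}\,v(t-s)}{g_i(t)},\qquad s\le t<s+j^{-2}. \tag{11}
$$
3. After the $K$ moves, wait one unit of time.

The inputs are switched off permanently if the sampled state is $0$ or lies outside $\{\varrho\le\delta_1\}$. The same is done if $|g_i|$ falls below $1/j$ during a move, or if the cycle lasts longer than $j$.

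**Theorem II.1.** *Let the smooth system (1) satisfy (H1) and (H2). The controller above is causal and is constructed from $f_0,\dots,f_m$ alone. For all $M,T,\mu>0$ there is a neighborhood $U$ of the origin, and for every $\lambda>0$ there is a constant $C_\lambda$, such that*
$$
|x(t)|+|u(t)|\le C_\lambda\,|x(t_0)|^{1/(2r)}\,e^{-\lambda(t-t_0)},\qquad t\ge t_0, \tag{12}
$$
*for all gains satisfying (2), all $t_0$, and all $x(t_0)\in U$.*

**Note II.1.** The division in (11) is by a number of modulus at least $1/j$. No derivative of a gain is used, and at most one input is active at a time.

**Note II.2.** A fractional power in (12) is unavoidable in general. The system $\dot x_1=gu$, $\dot x_2=x_2+x_1^3$ satisfies (H1) and (H2). Its bounded solutions obey $x_2(0)=-\int_0^\infty e^{-t}x_1^3\,dt$, so $\sup|x_1|\ge|x_2(0)|^{1/3}$.

*Proof of Theorem II.1.* Each plan depends only on the sampled state, and each profile depends only on starting times that have already occurred. The controller is therefore causal.

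Put $T_*=K(T+1)+1$ and choose an integer
$$
j_0\ge\max\{M,\;2\sqrt{T/\mu},\;T_*\}.
$$
Let $U=\{\varrho\le\delta_{j_0}\}$, which is a neighborhood of the origin by (9).

Consider a cycle with index $j\ge j_0$. By PE, each $|g_i|$ is at least $\sqrt{\mu/T}\ge2/j$ somewhere in every interval of length $T$. Each wait for a gain therefore lasts at most $T$, and the cycle lasts between $1$ and $T_*\le j$. During a move,
$$
|g_i|\ge2/j-M/j^2\ge1/j.
$$
The cycle is thus completed, and Lemma II.3 applies. Throughout the cycle,
$$
|x|+|u|\le(j+1)c_j\delta\le\delta^{1/2}. \tag{13}
$$

Let $\varrho_l$ and $i_l$ be the gauge and the index at the start of cycle $l=0,1,\dots$. If some $\varrho_l$ is zero, the state stays at the origin. Otherwise $\varrho_{l+1}\le2^{-i_l}\varrho_l$. The indices therefore never decrease, and $\varrho_l\le2^{-l}\delta_1$.

For each $j$ there is consequently a number $l(j)$, independent of the initial state and the gains, such that $i_l\ge j$ for $l\ge l(j)$. This gives
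$$
\varrho_l\le2^{-j(l-l(j))}\varrho_0\qquad\text{for all }l .
$$
During cycle $l$ one has $t-t_0\le(l+1)T_*$. Choose $j$ with $j\log2\ge2\lambda T_*$. Then (9) and (13) give (12). ∎

### F. Global Modification

Call (1) *homogeneous* if it is defined on $\mathbb R^n$ and there are positive exponents $d_l$ and $a_i$ such that, for all gains and all $c>0$, the scaling
$$
(x_l,u_i)\mapsto(c^{d_l}x_l,\;c^{a_i}u_i)
$$
maps solutions to solutions. Write $\langle x\rangle=\max_l|x_l|^{1/d_l}$.

**Corollary II.1.** *Let (1) be homogeneous and satisfy (H1) and (H2). Given $M,T,\mu$, there is a causal controller such that, for every $\lambda>0$,*
$$
\langle x(t)\rangle\le C_\lambda e^{-\lambda(t-t_0)}\langle x(t_0)\rangle
$$
*for all $x(t_0)\in\mathbb R^n$ and all gains satisfying (2).*

*Proof.* Choose $\eta>0$ with $\{\langle x\rangle\le\eta\}\subset U$. For $x(t_0)\ne0$, scale the state with $c=\eta/\langle x(t_0)\rangle$. Run the controller of Theorem II.1 on the scaled state, and scale its inputs back. Since (12) holds for every rate, the scaled state $\tilde x$ satisfies $\langle\tilde x(t)\rangle\le C'_\lambda e^{-\lambda(t-t_0)}$ for every $\lambda$. Undoing the scaling gives the claim. ∎

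For a controllable linear system, $\langle x\rangle$ can be taken to be the maximum norm. The corollary then gives global exponential convergence at every rate, as in Sukumar and Akella (2014). Their controller is linear in the state and uses derivatives of the gains. This one uses the bounds $M,T,\mu$ instead.

## III. Some Remarks on Sharpness

### A. The Bracket Condition

For linear systems, controllability with all inputs available implies stabilizability for all gains satisfying (2). The corresponding nonlinear statement is false, and (H2) cannot be omitted in any even degree. For a degree $\alpha=2l\mathbf e_i$, the familiar obstruction $\dot x_i=g_iu_i$, $\dot y=x_i^{2l}$ shows this. In all the other even degrees, the schedule alone can cause failure.

**Theorem III.1.** *Let $\alpha$ be an even degree with at least two nonzero entries. There is a polynomial system with the following properties.*

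1. *It satisfies (H1), and satisfies (H2) in every degree other than $\alpha$.*
2. *It is small-time locally controllable when all $g_i\equiv1$.*
3. *For certain smooth periodic PE gains, there are arbitrarily small initial states from which no input, causal or not, gives convergence to the origin.*

*Proof.* Assume $\alpha_1,\alpha_2\ge2$. Put $P(x)=x^\alpha\ge0$ for $x\in\mathbb R^m$, and consider
$$
\dot x_i=g_iu_i\quad(i=1,\dots,m),\qquad\dot y=P(x)+\partial_1P(x)\,g_1u_1 .
$$
The system is invariant under $(x_i,y,u_i)\mapsto(\tau_ix_i,\tau^\alpha y,\tau_iu_i)$. Hence $L_\beta(0)=0$ unless $\beta$ is $\alpha$ or a unit vector. Moreover $[f_2,f_1]=(\partial_1\partial_2P)\,\partial_y$, and each further bracket with $f_i$ differentiates the coefficient in $x_i$. A bracket of control fields of length $|\alpha|$ is therefore a nonzero constant multiple of $\partial_y$. This proves the first assertion.

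By Sussmann (1987), an analytic system with $f_0(0)=0$ that satisfies (H1) is small-time locally controllable under the following condition. Every bracket containing $f_0$ an odd number of times, and each control field an even number of times, must be a combination of shorter brackets at $0$. Here such a bracket either vanishes at $0$ or has length greater than $|\alpha|$. This proves the second assertion.

Let the gains have period $m+1$, with $g_i$ a nonzero smooth bump supported in $[i,i+1]$. On $[0,1]$ the variable $x$ is constant, and $y$ increases by $P(x(1))$. On $[1,2]$ one has $\dot y=P+\frac{d}{dt}P$, so $y$ decreases by at most $P(x(1))$. During the rest of the period $\dot y\ge0$. Thus $y$ does not decrease over any period, and no solution with $y(0)>0$ tends to the origin. ∎

### B. The Convergence Rate

With all inputs available, a small-time locally controllable system can be brought to rest in finite time. Theorem II.1 cannot be strengthened in this way, even though its rate exceeds every exponential.

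**Theorem III.2.** *The system*
$$
\dot x_1=g_1u_1,\qquad\dot x_2=g_2u_2,\qquad\ddot y=x_1^2x_2,\qquad\ddot z=x_1x_2^2
$$
*satisfies (H1) and (H2). Let $X=\{y=\dot y=z=\dot z=x_1x_2=0\}$. There are $M,T,\mu$ such that, for every causal controller and every initial state outside $X$, some smooth gains satisfying (2) prevent the state from ever reaching the origin.*

*Proof.* Triple brackets of the control fields with $f_0$ give $\partial_{\dot y}$ and $\partial_{\dot z}$. One more bracket with $f_0$ gives $\partial_y$ and $\partial_z$. So (H1) holds, and (H2) holds because the system is odd.

Fix a nonzero smooth bump supported in $[0,1/10]$. For $l=0,1,\dots$, place a copy of it at a starting time $s_l\in[2l,2l+1]$, alternately in $g_2$ and $g_1$. All gains obtained in this way satisfy (2) with common constants. Free motion preserves both $X$ and its complement. It is therefore enough to choose each $s_l$ so that the state cannot enter $X$ during the bump.

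Suppose the next bump belongs to $g_2$. The other case is symmetric. By causality, the state at time $2l$ is already determined. Under free motion on $[2l,2l+1]$, the variable $z$ is a polynomial of degree at most two. Choose $s=s_l$ to maximize its modulus there. Markov's inequality gives $|\dot z(s)|\le8|z(s)|$.

Suppose the state is in $X$ at a time $t\in[s,s+1/10]$. On $[s,t]$ the variable $x_1$ is constant, so $\ddot z$ has constant sign. Hence
$$
\int_s^t|\ddot z|=|\dot z(s)|\le8|z(s)|\le\frac{8}{10}\int_s^t|\ddot z| .
$$
It follows that $x_1x_2=0$ on $[s,t]$, and so $\ddot y=\ddot z=0$ there. The state was therefore already in $X$ at time $s$, a contradiction. ∎

## IV. Chained Systems and Underactuated Spacecraft Stabilization

### A. Chained Systems with Unstable Drift

Consider
$$
\begin{aligned}
\dot x_1&=\varphi_1(x)+g_1u_1,\\
\dot x_2&=\varphi_2(x)+g_2u_2,\\
\dot x_l&=\varphi_l(x)+x_{l-1}\,g_1u_1,\qquad l=3,\dots,n.
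\end{aligned}
$$
The drift $\varphi$ is smooth, vanishes at the origin, and is tangent to the $x_1$-axis. It may be arbitrarily unstable, and no triangular structure is required. For inputs that are always available, Jiang (2000) treated such chains under triangular growth conditions on the drift.

Take $w=(1,n)$. The fields $f_1$ and $\operatorname{ad}_{f_1}^lf_2$, $0\le l\le n-2$, span $\mathbb R^n$ at the origin and have weight less than $2n$. This gives (H1), and gives (H2) for even degrees with $\alpha_2\ge2$.

A bracket with $\alpha_2=0$ involves only $f_0$ and $f_1$, both of which are tangent to the $x_1$-axis. Its value at $0$ is therefore a multiple of $f_1(0)$, which has lower weight. So (H2) holds, and Theorem II.1 gives local stabilization for all gains satisfying (2).

If $\varphi_l(x)=\lambda_lx_l$ with arbitrary real $\lambda_l$, the system is homogeneous with state exponents $(1,1,2,\dots,n-1)$. Corollary II.1 then gives global stabilization.

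### B. A Spacecraft with One Reorienting Actuator

Let $J=\operatorname{diag}(J_1,J_2,J_3)$ be the inertia matrix, with $J_1\ne J_2$. Let $\mathbf q$ be the vector part of the attitude quaternion, and $\omega$ the angular velocity. One actuator alternates between the first two principal axes, so that $g_1g_2\equiv0$. Near the target attitude, the exact dynamics are
$$
\dot{\mathbf q}=\tfrac12\Big(\sqrt{1-|\mathbf q|^2}\;\omega+\mathbf q\times\omega\Big),\qquad
J\dot\omega=(J\omega)\times\omega+W\mathbf q+g_1u_1\mathbf e_1+g_2u_2\mathbf e_2 .
$$
Here $W$ is any diagonal matrix, which allows for a destabilizing external torque. If $W_{33}>0$, the linearization has an unstable uncontrollable mode.

The bracket $[f_1,[f_2,f_0]]$ is the constant field
$$
\frac{J_1-J_2}{J_1J_2J_3}\,\partial_{\omega_3}.
$$
Also $[\partial_{\omega_l},f_0](0)=\tfrac12\partial_{\mathbf q_l}$ for each $l$. So (H1) holds.

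Apply the rotations $\operatorname{diag}(1,-1,-1)$ and $\operatorname{diag}(-1,1,-1)$ to both $\mathbf q$ and $\omega$. They preserve $f_0$, send each control field to itself or its negative, and have no common nonzero fixed vector. So (H2) holds by case 3 of Section II-A.

Theorem II.1 therefore stabilizes all six states locally, for every reorientation schedule satisfying (2). The example of Sukumar and Akella (2014) has inertias $(3,2,2)$, uses two actuators, and is designed on linearized kinematics. For local stabilization, its reorienting actuator alone is sufficient, with the exact kinematics. The case of two torques that are always available was solved explicitly by Coron and Keraï (1996).

## V. Concluding Remarks

A smooth control-affine system satisfying the rank condition and the Hermes-type condition (H2) can be locally stabilized by a causal controller, however its actuators are scheduled within the class of Lipschitz PE gains. Convergence is faster than every exponential, and the result can be made global for homogeneous systems. The proof shows that a fixed number of actuation windows gives arbitrary accuracy in a nilpotent model, even though their times are revealed only as they occur. The examples show that small-time local controllability cannot replace the bracket condition, and that finite-time convergence cannot be guaranteed.

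The theorem is an existence result. Its controller uses an exact model and exact state samples, and is not claimed to depend continuously on those samples. The constants supplied by the proof may be very large. Condition (H2) is sharp degree by degree, but is not claimed to be necessary for an individual system. Explicit continuous feedback laws, robustness estimates and gains that are merely measurable are not treated here.
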